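# Contrasts, Marginal Cumulants, and Undecidability

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A contrast is a criterion whose global maxima are exactly the separating filters. Many sufficient conditions for this property are known. We prove that no effective necessary and sufficient condition exists when the number of sources is unrestricted. Our criteria are sums, over the outputs, of a polynomial in marginal cumulants. The orders are 3 and 4 for complex signals, and 3, 4 and 6 for real signals. For every recursively enumerable set, we construct a criterion with an integer parameter that is a contrast exactly when the parameter lies outside the set. The contrast property is therefore undecidable at a fixed polynomial degree, and no effective list of construction rules yields all contrasts. A companion result holds for one binary source, with cumulants up to order 46.

KEY WORDS: Contrast criteria, Independent Component Analysis, MIMO Blind Deconvolution, Cumulants, Undecidability

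## 1. INTRODUCTION

This section gives the model, the main theorem and its background. Section 2 reduces the study of one output to mixtures of two variables. Section 3 attaches a combinatorial design to every mixture, and section 4 shows that designs can simulate a Turing machine. The theorem is proved in section 5, which ends with examples. One analytic construction is deferred to the appendix.

Before a criterion is maximized, one needs to know that its maximum separates the sources. Comon [6] gave a general definition of contrasts, with several rules for building and combining them. He also listed natural criteria that had not been proved to be contrasts, such as the Edgeworth approximation of mutual information. Can such rules be completed, so as to recognize every contrast? We show that they cannot.

### 1.1. Modeling

Signals take their values in $\mathbb K=\mathbb C$ or $\mathbb R$. A random variable $x$ is described by a vector $c(x)=(\alpha,\beta,\gamma)$ of three cumulants, which lies in the Euclidean space $V=\mathbb K\times\mathbb R\times\mathbb K$. The table also fixes a multiplicative map $\tau$ and an integer $q$.

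| $\mathbb K$ | $\alpha$ | $\beta$ | $\gamma$ | $\tau(a)$ | $q$ |
|---|---|---|---|---|---|
| $\mathbb C$ | $\mathrm{Cum}\{x,x,x\}$ | $\mathrm{Cum}\{x,x,x^*,x^*\}$ | $\mathrm{Cum}\{x,x,x^*\}$ | $a^2/a^*$ | 3 |
| $\mathbb R$ | $\kappa_4(x)$ | $\kappa_6(x)$ | $\kappa_3(x)$ | $a^2$ | 2 |

In both cases $\tau(a)=1$ exactly on the group $\mu_q$ of $q$th roots of unity, and
$$c(ax)=a\circ c(x),\qquad a\circ(\alpha,\beta,\gamma)\stackrel{\rm def}=|a|^2\big(\tau(a)\alpha,\ |\tau(a)|^2\beta,\ a\gamma\big).$$
A function $F$ on $V$ is *invariant* if $F(a\circ c)=F(c)$ whenever $|a|=1$.

**Hypothesis H1.** *The sources $s_1,\dots,s_P$ are mutually independent i.i.d. sequences, with zero mean, unit variance, and finite moments up to the highest order used.*

**Hypothesis H2.** *Every $c(s_j)$ is nonzero.*

After whitening, the outputs are $\mathbf x[t]=\sum_{t'}\mathbf U[t']\,\mathbf s[t-t']$, where the $P\times P$ global filter $\mathbf U$ is paraunitary. This means that the infinite matrix $(U_{ij}[t-t'])$ is unitary. The filter is *static* if it has one matrix tap. It is *trivial* if it only permutes the sources, delays them, and changes their phases.

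**Definition 1** (after [6]). *Let $\Phi$ be a real invariant function. The criterion*
$$\Upsilon_\Phi(\mathbf x)=\sum_{i=1}^P\Phi(c(x_i))$$
*is a contrast on a set of filters if, for every $P$, every filter of the set and all sources satisfying H1 and H2, we have $\Upsilon_\Phi(\mathbf x)\le\Upsilon_\Phi(\mathbf s)$ (domination), with equality only for trivial filters (discrimination).*

### 1.2. Main result

A set of positive integers is *recursively enumerable* if it is the set of inputs on which some Turing machine halts.

**Theorem 2.** *Let $\mathcal E$ be recursively enumerable, and let $\mathbb K=\mathbb C$ or $\mathbb R$. There are four invariant polynomials on $V$, with real algebraic coefficients, such that*
$$\Phi_n=\Phi^{(0)}+n\,\Phi^{(1)}+n^2\Phi^{(2)}+n^3\Phi^{(3)}$$
*has the following properties for every integer $n\ge1$.*

1. *If $n\notin\mathcal E$, then $\Upsilon_{\Phi_n}$ is a contrast on all paraunitary filters.*
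2. *If $n\in\mathcal E$, then $\Upsilon_{\Phi_n}(\mathbf x)>\Upsilon_{\Phi_n}(\mathbf s)$ for some $P$, some static unitary mixture, and some sources satisfying H1 and H2.*

**Corollary 3.** *There is a degree $D_0$ such that the following holds for invariant polynomials of degree at most $D_0$, both on static and on paraunitary filters.*

1. *No algorithm decides, from algebraic coefficients, whether $\Upsilon_\Phi$ is a contrast.*
2. *No algorithm enumerates the contrasts with algebraic coefficients. Hence every sound and effective system of construction rules is incomplete.*
3. *No computable function of the coefficients bounds the number of sources needed to exhibit a failure.*
4. *The contrasts do not form a semialgebraic set.*

### 1.3. Bibliographical comments

Criteria that decrease under mixing go back to Donoho [7] and Huber [11]. Cumulant contrasts are developed in [4] [3] for static mixtures, and in [5] [16] [6] for convolutive ones. Other general constructions appear in [17], and a recent one based on optimal transport in [13]. These works prove that particular classes of criteria are contrasts. We know of no earlier result on whether the property can be decided.

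Undecidability is known for inequalities between graph densities [10], for polynomial inequalities in power sums and traces [1], and for conditional information inequalities [15]. The last of these works also uses tilings. Our tile set relies on standard techniques [2] [9] [12], and for $q=2$ the matrix of section 4.2 is a classical construction of weighing matrices [8].

Two difficulties are specific to contrasts. The same function $\Phi$ is evaluated on sources and on outputs, so that a penalty on one side is a reward on the other. Moreover, each output is seen only through three cumulants, and outputs interact only through unitarity.

## 2. STATISTICAL TOOLS

### 2.1. Rows and slack

A *row* $\rho$ is a finite or countable family of entries $(a_j,c_j)$, with $c_j$ bounded in $V$, whose *weights* $b_j=|a_j|^2$ sum to one. Entries of zero weight are ignored. The *output* of the row is $c=\sum_ja_j\circ c_j$. For a continuous invariant $F$, its *slack* is
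$$\Delta_F(\rho)=\sum_jb_jF(c_j)-F(c).$$
The taps that produce $x_i$ form a row $\rho_i$, whose output is $c(x_i)$ by additivity of cumulants. The columns of the filter have unit norm, so
$$\Gamma(F)\stackrel{\rm def}=\Upsilon_F(\mathbf x)-\Upsilon_F(\mathbf s)=-\sum_{i=1}^P\Delta_F(\rho_i).\tag{1}$$

A *pair* $\sigma=(b,c_1,c_2)\in[0,1]\times V^2$ is the row with coefficients $\sqrt{1-b}$ and $\sqrt b$. Let $J$ be a set of entries of $\rho$, of total weight $b_J$. Denote by $\rho_J$ the row $(a_j/\sqrt{b_J},c_j)_{j\in J}$ and by $c_J$ its output. The pair $\sigma_J=(b_J,c_{J^c},c_J)$ has the same output as $\rho$.

**Lemma 4.** *Let $B_j=b_1+\dots+b_j$, and let $\sigma^j=(b_j/B_j,\ c_{\{1,\dots,j-1\}},\ c_{\{j\}})$. Then*
$$\Delta_F(\rho)=\sum_{j\ge2}B_j\,\Delta_F(\sigma^j).\tag{2}$$
*If $\Delta_F\ge0$ on all pairs, then $\Delta_F(\rho)\ge\Delta_F(\sigma_J)\ge0$ whenever $0<b_J<1$.*

*Proof.* The sum in (2) telescopes, and continuity handles infinite rows. The second claim follows from (2) and from
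$$\Delta_F(\rho)=\Delta_F(\sigma_J)+b_J\Delta_F(\rho_J)+b_{J^c}\Delta_F(\rho_{J^c}).\qquad\square$$

### 2.2. Size of the slack

**Lemma 5.** *Let $\phi$ be convex and nondecreasing, with $\phi(0)=0$. For a pair $\sigma$, put $e=b(1-b)\big(\phi(|c_1|)+\phi(|c_2|)\big)$ and $r=\max(|c_1|,|c_2|)$.*

1. *The function $c\mapsto\phi(|c|)$ has slack at least $e/2$.*
2. *If $F(0)=0$ and $|\nabla F(c)|\le\phi(|c|)/|c|$ for $0<|c|\le r$, then $|\Delta_F(\sigma)|\le10e$.*

*Proof.* We have $|a\circ c|\le|a|^3|c|$ for $|a|\le1$. Hence the output satisfies $|c|\le r$ and $\phi(|c|)\le\sum_jb_j^{3/2}\phi(|c_j|)$. The first claim follows from $1-\sqrt{b_j}\ge(1-b_j)/2$.

For the second, assume $b\le1/2$ by symmetry. Then $|c-c_1|\le4br$, so $|F(c)-F(c_1)|\le4b\phi(r)$. Also $|F(c_j)|\le\phi(|c_j|)$. It remains to write $\Delta_F=b\big(F(c_2)-F(c_1)\big)+F(c_1)-F(c)$. $\square$

We denote by $e_D(\sigma)$ the quantity $e$ obtained with $\phi(r)=r^2+r^D$, for an integer $D\ge2$.

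## 3. CRITERIA WITH PRESCRIBED TIES

### 3.1. Marked cumulants

Put $k=q^3$ and $\omega=\exp(2\pi\jmath/q)$. Fix a finite set of *colors* $p=1,2,\dots$, to be specified in section 4.2, and give color $p$ the *tag* $T_p=(4k)^p$. Let $\mathcal L\subset\mathbb Z\times\mathbb Z[\omega]$ be the set of nonempty finite sums of vectors $(1,\zeta T_p)$ with $\zeta\in\mu_q$.

**Definition 6.** *For $(m,\theta)\in\mathcal L$ with $m\le k$, put $[m,\theta]=m^{-1/2}\circ(m,m,\theta)$. The set $\mathcal M$ of marked vectors consists of all $a\circ[m,\theta]$ with $|a|=1$, and $m$ is called their size. The set $Z$ of tight pairs consists of all*
$$\Big(\frac{m_2}{m_1+m_2},\ a\circ[m_1,\theta_1],\ a\circ[m_2,\theta_2]\Big),\qquad|a|=1,\quad m_1+m_2\le k.$$

A tight pair has weights in $[1/k,1-1/k]$, and its output is $a\circ[m_1+m_2,\theta_1+\theta_2]$. The set $\mathcal M$ is a finite union of phase orbits. An orbit determines $m$, and determines $\theta$ up to a factor in $\mu_q$. We fix one representative $(m,\theta)$ per orbit, called its *label*.

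Put $\varpi(\sigma)=\min\{1,\mathrm{dist}(\sigma,Z)^2\}$. An invariant $C^2$ function is *flat* if it vanishes, together with its gradient, on $\mathcal M\cup\{0\}$.

**Lemma 7.** *Let $B$ be a ball centered at $0$ that contains the 1-neighborhood of $\mathcal M$.*

1. *Let $F$ be invariant and $C^2$, with algebraic values and gradients at $0$ and at the points $[m,\theta]$. Then $F$ is a limit in $C^2(B)$ of invariant polynomials with algebraic coefficients that differ from $F$ by flat functions.*
2. *If $F$ is flat and $\|\nabla^2F(c)\|\le\varepsilon(1+|c|^{D-2})$ on $B$, then $|\Delta_F|\le C\varepsilon\,\varpi\,e_D$ on pairs in $B$. The constant $C$ depends only on $\mathcal M$ and $D$.*

*Proof.* By averaging over phases, rational invariant polynomials are dense among invariant $C^2$ functions. Call *jet* of a function the finite list of its values and gradients at the stated points. By density, every jet of an invariant function is the jet of an invariant polynomial. Hence some finite-dimensional space $\mathcal Q$ of invariant polynomials, with a rational basis, is mapped bijectively onto these jets. Correcting a rational approximation of $F$ by an element of $\mathcal Q$ proves the first claim.

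Outside a small neighborhood of $Z$, the second claim is Lemma 5. Inside it, $e_D$ is bounded below, and each of the three terms of $\Delta_F$ is $O(\varepsilon\varpi)$. $\square$

**Theorem 8.** *For every $D\ge2$ there is an invariant polynomial $\Theta$, with algebraic coefficients and constant on $\mathcal M$, such that*
$$\Delta_\Theta(\sigma)\ge\varpi(\sigma)\,e_D(\sigma)\qquad\text{for every pair }\sigma.\tag{3}$$

The appendix contains the proof. The polynomial $\Theta$ has the domination property, and it loses nothing on tight pairs.

### 3.2. Designs

We now index the rows and columns of the infinite filter matrix by $\{1,\dots,P\}\times\mathbb Z$. All objects built from it are invariant under time shifts. *Global counts and sums are taken modulo these shifts*, and are therefore finite.

**Definition 9.** *A design is a bipartite graph on some rows $i$ and columns $j$. Each vertex has a label $(m,\theta)$ and each edge has a value $\zeta_{ij}\in\mu_q$; we set $\zeta_{ij}=0$ on non-edges. Each row has at least two neighbors, each column has between $1$ and $2k$, and*
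$$(m_i,\theta_i)=\sum_{j\sim i}(m_j,\zeta_{ij}\theta_j),\qquad\qquad\sum_jm_j\zeta_{ij}\zeta_{i'j}^*=0\quad(i\ne i').\tag{4}$$
*A column is complete if $\sum_{i\sim j}m_j/m_i=1$.*

Let $\mathsf u$ be the number of incomplete columns. For a function $\psi$ of labels, let $\langle\psi\rangle$ be its sum over the rows of the design minus its sum over the columns.

**Lemma 10.** *Let finitely many integer-valued functions $\psi$ of labels be given. There are invariant polynomials $\Psi$, with algebraic coefficients and equal to $\psi$ on $\mathcal M$, a polynomial $\Theta$ as in Theorem 8, and a constant $C$, with the following property. For every $P$, every paraunitary filter and all sources satisfying H1, some design satisfies*
$$\mathsf u\le CS,\qquad|\Gamma(\Psi)-\langle\psi\rangle|\le CS,\qquad\text{where }S=-\Gamma(\Theta)\ge0.$$
*If moreover H2 holds, $S=0$ and this design is empty, then the filter is trivial.*

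*Proof.* Call $c$ *large* if $|c|$ is at least half the smallest norm of a marked vector. Extend $\psi$ to a smooth, invariant, compactly supported function $\tilde\psi$. We take it constant near each marked orbit, and zero on vectors that are not large.

Lemma 7 gives a polynomial $\Psi$ such that $\Psi-\tilde\psi$ is flat. Take $D$ above the degrees of all the $\Psi$, take $\Theta$ from Theorem 8, and write $\Delta=\Delta_\Theta$. By Lemma 7, (3) and (2), we have $|\Delta_{\Psi-\tilde\psi}|\le C\Delta$ on every row. So we may work with $\tilde\psi$ in place of $\Psi$.

Call a row *regular* if its output is large, all its weights are at most $1-1/(4k)$, and $\Delta(\rho)\le\delta$. An entry of a regular row is *major* if its weight is at least $1/(2k)$. Below, $o(1)$ tends to zero with $\delta$, uniformly in the row. We fix $\delta$ at the end of step 1.

**Step 1: regular rows form a design.** In a regular row, $\Delta(\sigma_J)\le\delta$ for every $J$, and one of $c_J,c_{J^c}$ is large. By (3),
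$$\varpi(\sigma_J)\,b_J(1-b_J)=O(\delta).$$
So every $b_J$ is within $o(1)$ of $\{0,1\}\cup[1/k,1-1/k]$.

In particular each non-major weight is $o(1)$. When these weights are added one at a time, the partial sums cannot cross the gap between $0$ and $1/k$. Thus the set $J$ of non-major entries has weight $o(1)$, and there are at least two major entries. The pair $\sigma_J$ stays away from $Z$, so (3) gives
$$b_J(1+|c_J|^2)\le C\Delta(\rho).\tag{5}$$
Hence $J$ contributes $o(1)$ to the output.

For a major entry $j$, the pair $\sigma_{\{j\}}$ is within $o(1)$ of $Z$. So the output and $c_j$ are within $o(1)$ of marked orbits. Rotate the phase of each source and of each output concerned, so that its cumulant vector is close to the representative $[m,\theta]$ of its orbit. This changes no slack. Closeness to $Z$ now gives, for the major entries of regular row $i$,
$$a_{ij}=\zeta_{ij}\sqrt{m_j/m_i}+o(1),\qquad\zeta_{ij}\in\mu_q.$$
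Take the major entries as edges. The formula for the output, and the orthogonality of distinct rows, give both relations (4) up to $o(1)$. Their terms lie in lattices, so they hold exactly once $\delta$ is small.

For a column $j$ of the design, let $\ell_j$ be the total weight of its entries that are not edges. Then $\sum_{i\sim j}m_j/m_i=1-\ell_j+o(1)$, and the left side is a multiple of $1/k!$. For small $\delta$, every incomplete column therefore has $\ell_j\ge1/(2\,k!)$. Fix such a $\delta$, small enough also that $\tilde\psi$ equals $\psi$ at every vertex of the design.

**Step 2: the other entries.** Let $\Lambda(\rho)$ be the total weight of the entries that are not edges, have $c_j$ large, and have $b_j\le1-1/(4k)$. We claim that $\Lambda(\rho)\le C\Delta(\rho)$.

This is clear if $\Delta(\rho)>\delta$, and follows from (5) if $\rho$ is regular. In the remaining case, order the weights decreasingly. For $j\ge2k$ we have $b_j/B_j\le1/(2k)$, so $\sigma^j$ stays away from $Z$. By (2) and (3), $\sum_{j\ge2k}b_j|c_j|^2\le C\Delta(\rho)$. For an index $j<2k$ counted in $\Lambda$, the pair $\sigma_{\{j\}}$ also stays away from $Z$, since otherwise $\rho$ would be regular. Then (3) gives $b_j\le C\Delta(\rho)$, and the claim follows.

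Every entry counted in some $\ell_j$ is counted in the $\Lambda$ of its row. Hence $\sum_j\ell_j\le CS$, and so $\mathsf u\le CS$.

**Step 3: the value of $\Gamma(\tilde\psi)$.** A row that is not regular satisfies $|\Delta_{\tilde\psi}|\le C\Delta$. There are three cases.

- If $\Delta(\rho)>\delta$, use the boundedness of $\tilde\psi$.
- If $b_1>1-1/(4k)$, every $\sigma^j$ stays away from $Z$. Use Lemma 5, (3) and (2).
- Otherwise the output is not large, and $|\Delta_{\tilde\psi}|\le C\Lambda$.

For a regular row $i$, (5) gives $\Delta_{\tilde\psi}=\sum_{j\sim i}b_{ij}\psi(j)-\psi(i)+O(\Delta)$. Summing over all rows yields
$$\Gamma(\tilde\psi)=\langle\psi\rangle+\sum_j\ell_j\psi(j)+O(S)=\langle\psi\rangle+O(S).$$

Finally, assume H2 and $S=0$. If a row has two entries or more, then (3) forces $\sigma_{\{j\}}\in Z$, so the row is regular. If the design is empty, every row thus has one entry, and the filter is trivial. $\square$

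## 4. DESIGNS AND TILINGS

### 4.1. A tile set

A Wang tile is a square with a symbol on each edge, and adjacent tiles must agree on their common edge. We need tilings that may contain errors.

A *board* is a finite set of cells, each bearing a tile, with two injective partial maps $\mathsf E$ (east) and $\mathsf N$ (north). Edge symbols must agree wherever these maps are defined. A cell $y$ is *sound* if $\mathsf E^a\mathsf N^{a'}y$ and $\mathsf N^{a'}\mathsf E^ay$ are defined and equal for all $a,a'\in\{1,-1\}$.

Some tiles will be called *corner*, *diagonal* or *shaded*. If a board has $N_1,N_2,N_3$ cells of these three kinds, its *score* is
$$G_n=(1-2n^2)N_1+(4n-2)N_2-4N_3.$$

**Lemma 11.** *For every recursively enumerable $\mathcal E$ there is a finite tile set with the following properties.*

1. *If $n\in\mathcal E$, some square torus of even side has a tiling with $G_n=1$.*
2. *If $n\notin\mathcal E$, a board with $\mathsf e$ unsound cells has $G_n\le20n^3\mathsf e$. If it is nonempty and $\mathsf e=0$, then $G_n\le-1$.*

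*Proof.* Fix a Turing machine with a one-sided tape that halts on the input $1^\nu$ exactly when $\nu\in\mathcal E$. Fix also a Wang tile set that tiles the plane, but has no doubly periodic tiling [2]. Sites of the plane carry finitely many data, subject to six rules.

- **R1.** A flag L is constant along vertical lines, and a flag B along horizontal lines. A *corner* is a site with both flags. The west sides of L sites and the south sides of B sites are *walls*.
- **R2.** Corners are diagonal. Any other diagonal site has neither flag, and its southwest neighbor is diagonal.
- **R3.** A site is shaded exactly when its north neighbor is diagonal or shaded and has no flag B. No site is both diagonal and shaded.
- **R4.** A B site has tape symbol 1 if it is diagonal or shaded, and is blank otherwise. Among B sites, exactly the corners bear a head, in its initial state. Other sites follow from the line below by one step of the machine, and a halted head stays in place. No head crosses a vertical wall, and a head just below a B site must have halted.
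- **R5.** Each site has a value in $\{0,1\}$, equal to the value at its southwest neighbor plus $1_{\rm L}-1_{\rm B}$.
- **R6.** Each site bears a tile of the aperiodic set. These tiles match, except possibly across walls.

The rules involve only $3\times3$ blocks. Our tiles are the blocks that obey the rules at their center, and the edge symbols are the overlaps between adjacent blocks. A tile has the kind of its center.

A *room* is a correctly tiled rectangle, bounded by walls, with no wall inside. By R2 its diagonal sites are $(i,i)$ for $0\le i<\nu$, for some $\nu\ge1$. By R3 it has $\nu(\nu-1)/2$ shaded sites, so its score is
$$1-2(\nu-n)^2.$$
By R4, $\nu\in\mathcal E$. Conversely, every $\nu\in\mathcal E$ is realized by all sufficiently large square rooms, and such a room closes up into a torus. For R5, give site $(i,j)$ the value $1_{i<j}$. This proves the first claim.

Now let $n\notin\mathcal E$, so that every room scores at most $-1$. The *territory* of a corner $y$ consists of the cells $\mathsf E^i\mathsf N^jy$ reached by going north without meeting another B, and then east without meeting another L. From such a cell one recovers $i,j,y$, by going west to the first L and then south to the first B. So territories are disjoint and injectively parametrized. A territory whose cells are all sound is a room, by commutation and R1. At most $\mathsf e$ territories are therefore not rooms.

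Outside the rooms, only diagonal cells contribute positively to the score. Let $y$ be one of them. There are three possibilities.

- Some $\mathsf E^{-i}\mathsf N^{-j}y$ with $0\le i,j\le n$ is unsound. By injectivity, this occurs for at most $(n+1)^2\mathsf e$ cells $y$. Otherwise this whole square is defined and correctly tiled.
- Going southwest from $y$, one meets a corner in fewer than $n$ steps. Then $y$ lies in the territory of that corner, which is not a room. This occurs for at most $n\mathsf e$ cells.
- No corner is met. By R1–R3, the $n$ cells below $y$ are shaded. They lie in no room, and they are distinct for distinct $y$. They contribute $-4n$, against $4n-2$ for $y$.

Hence $G_n$ is at most $4n\big((n+1)^2+n\big)\mathsf e\le20n^3\mathsf e$, minus the number of rooms.

If $\mathsf e=0$ and the board is nonempty, it unfolds into a doubly periodic tiling of the plane. This tiling has a wall by R6, and then walls in both directions by R5. So the board has a corner, and hence a room. $\square$

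### 4.2. A unitary matrix containing a grid

Let $N$ be a multiple of $q$, and let $X=\mathbb Z_q\times\mathbb Z_N$. Define a matrix $\mathbf A$ on $X$ by its nonzero entries
$$A_{(a,\nu),(a',\nu+t)}=q^{-1}\omega^{t(a+a')},\qquad0\le t<q.$$
It is unitary, being the product of a Fourier matrix, a block diagonal matrix of shifts, and another Fourier matrix. Put $\mathbf A_1=\mathbf A\otimes\mathbf I$ and $\mathbf A_2=\mathbf I\otimes\mathbf A$. With $\mathbf F$ the unitary Fourier matrix of order $q$, set
$$\mathbf W=\mathrm{diag}(\mathbf A_1^H\mathbf A_2^H,\mathbf I,\dots,\mathbf I)\ (\mathbf F\otimes\mathbf I)\ \mathrm{diag}(\mathbf A_1,\mathbf A_2,\dots,\mathbf A_2).$$
This matrix is unitary. Its block $(r,r')$, for $0\le r,r'<q$, equals $q^{-1/2}\omega^{rr'}$ times the following matrix:

| | $r'=0$ | $r'\ge1$ |
|---|---|---|
| $r=0$ | $\mathbf A_2^H$ | $\mathbf A_1^H$ |
| $r\ge1$ | $\mathbf A_1$ | $\mathbf A_2$ |

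So each row and each column has $k$ nonzero entries, all in $k^{-1/2}\mu_q$.

Let $\mathbf W^0$ be the matrix obtained for $N=q$, where $\mathbf A$ has no zero entry. Reduction modulo $q$ maps the nonzero entries of each row of $\mathbf W$ bijectively onto those of a row of $\mathbf W^0$, and preserves their values. The table gives the following property of $\mathbf W^0$:

**(I)** *For $r\ge1$, the rows $(r,u,v)$ and $(0,u',v')$ share exactly $q$ columns, namely $(0,u',v)$ and the $(r',u,v')$ with $r'\ge1$.*

Define $u_i=(0,\nu_i)$ by $(\nu_0,\nu_1,\nu_2,\nu_3)=(0,1,1,q)$ and $\nu_{i+4}=\nu_i+q$. Place at the point $(i,j)$:

- row $(1,u_i,u_j)$ if $i,j$ are even, and row $(0,u_i,u_j)$ if they are odd;
- column $(0,u_i,u_j)$ if only $i$ is odd, and column $(1,u_i,u_j)$ if only $j$ is odd.

This is a toric square grid of side $4N/q$ in the graph of nonzero entries of $\mathbf W$. Call its rows with $i,j$ even the *cell rows*.

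We can now specify the colors. A color consists of a column of $\mathbf W^0$ and an edge symbol of the tile set. Take a row $R$ of $\mathbf W^0$ and give a symbol to each of its $k$ columns $l$, which yields colors $p(l)$. If $R$ is a cell row, require the symbols of its four grid neighbors to form a tile. The label
$$\Big(k,\ \sum_l\sqrt k\,W^0_{Rl}\,T_{p(l)}\Big)$$
is then called a *pattern* of *class* $R$. We use the patterns and the $(1,T_p)$ as representatives of their orbits.

Tags can be decoded: if $\sum z_pT_p=0$ with $z_p\in\mathbb Z[\omega]$ and $\sum|z_p|\le2k$, then every $z_p$ is zero. Since no two rows of $\mathbf W^0$ are proportional, the orbit of a pattern determines its class and its symbols.

### 4.3. From designs to boards

A row of a design is *good* if its label is a pattern, and *bad* otherwise. Let $\mathsf b$ be the number of bad rows.

Let $\psi_0$ vanish on patterns and on labels of size 1, and equal $-(2k)^m$ on the other labels of size $m$. Let $\psi_1,\psi_2,\psi_3$ be the indicators of the patterns of cell rows whose tile is respectively a corner, diagonal, or shaded.

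**Lemma 12.** *There is a constant $C$ such that every design satisfies $\langle\psi_0\rangle\le-\mathsf b+C\mathsf u$, and yields a board with*
$$N_l=\langle\psi_l\rangle\quad(l=1,2,3),\qquad\mathsf e\le C(\mathsf b+\mathsf u).$$
*If the design is nonempty and $\mathsf b=\mathsf u=0$, the board is nonempty.*

*Proof.* In a good row, the first relation (4) writes the pattern as a sum of $k$ terms $\zeta T_p$. Each of its $k$ colors must occur, so each occurs once. Thus the columns adjacent to the row partition the terms of its pattern.

*Two good rows of the same class share no column.* Indeed, decoding would give $\zeta_{ij}=\zeta_{i'j}$ on every common column, against the second relation (4).

*A complete column of size $m>1$ meets a bad row.* Suppose not. We have $m<k$, and the column meets $k/m$ good rows, of distinct classes. Since $m$ divides $q^3$, it is a multiple of $q$.

The label of the column defines a set $J$ of $m$ columns of $\mathbf W^0$, and a vector $\mathbf v$ supported on $J$ with entries in $\mu_q$. The $k/m$ classes are proportional to $\mathbf v$ on $J$. They contribute $(k/m)(m^2/k)=m$ to $|\mathbf W^0\mathbf v^*|^2=m$, so every other row of $\mathbf W^0$ is orthogonal to $\mathbf v$. As $q$ is prime, a vanishing sum of elements of $\mu_q$ has a multiple of $q$ terms. Hence every row of $\mathbf W^0$ meets $J$ in a multiple of $q$ columns.

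Now $J$ lies in the support of one row. The sets of $q$ columns in (I) cover this support, and their intersection graph is connected. Each of them lies inside $J$ or is disjoint from it. So $J$ is the whole support and $m=k$, a contradiction.

Charge each complete column of size greater than 1 to an adjacent bad row $i$. This row is charged at most $k(2k)^{m_i-1}$, which is half of $-\psi_0(i)$. The bound on $\langle\psi_0\rangle$ follows.

The cells of the board are the good rows whose class is a cell row, modulo time shifts. Put $y'=\mathsf Ey$ when $y$ and $y'$ share a column of size 1 that is the east grid neighbor for $y$ and the west one for $y'$. Define $\mathsf N$ in the same way. These partial maps are well defined and injective, because rows of the same class share no column. Edge symbols agree, since they belong to the color of the shared column. Columns have size less than $k$, so $N_l=\langle\psi_l\rangle$.

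Consider a cell with no bad row and no incomplete column within graph distance 10. Near it, every column has size 1 and meets exactly one row of each of its $k$ possible classes. So the design is locally a covering of the graph of $\mathbf W^0$, and walks lift uniquely.

Each unit square of the grid lifts to a closed walk. Indeed, lift one of its columns, together with its two rows. By (4), these rows share at least $q$ columns. By (I), their classes share only $q$, so the rows also share a lift of the opposite column. Therefore the cell is sound. Since degrees are at most $2k$, we obtain $\mathsf e\le C(\mathsf b+\mathsf u)$.

If $\mathsf b=\mathsf u=0$, a nonempty design covers the graph of $\mathbf W^0$, which is connected. So it contains a cell. $\square$

## 5. CONTRASTS

### 5.1. Proof of Theorem 2

Take the tile set of Lemma 11, and apply Lemma 10 to $\psi_0,\dots,\psi_3$. For positive integers $K$ and $K'$, put
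$$\Phi_n=n^3(K\Theta+K'\Psi_0)+(1-2n^2)\Psi_1+(4n-2)\Psi_2-4\Psi_3.\tag{6}$$

Let $n\notin\mathcal E$. By Lemmas 10 to 12, every mixture satisfies
$$\Gamma(\Phi_n)\le-Kn^3S+K'n^3(-\mathsf b+CS)+G_n+Cn^2S,\qquad G_n\le Cn^3(\mathsf b+S).$$
The constant $C$ does not depend on $n$, $P$, $K$, $K'$, the filter or the sources. Choosing first $K'$ and then $K$ large gives
$$\Gamma(\Phi_n)\le-(S+\mathsf b),$$
which proves domination.

If $\Gamma(\Phi_n)=0$, then $S=\mathsf b=\mathsf u=0$ and $G_n\ge0$. The board has no unsound cell, so it is empty by Lemma 11. The design is then empty by Lemma 12, and the filter is trivial by Lemma 10. This proves discrimination.

Now let $n\in\mathcal E$. Take a tiled torus of even side $h$ with $G_n=1$, and form $\mathbf W$ with $N=qh/2$. Its cell rows form an $h\times h$ torus. Give the columns of the grid the edge symbols of the tiling, and give the other columns arbitrary symbols. Feed each column of color $p$ with a source of cumulant vector $(1,1,T_p)$.

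Every output is then the marked vector of a pattern. The polynomial $\Theta$ is constant on $\mathcal M$, and $\psi_0$ vanishes on all the labels present. So (6) gives $\Gamma(\Phi_n)=G_n=1$.

It remains to realize these cumulant vectors. All sufficiently small vectors of $V$ belong to standardized distributions. Indeed, monomials are linearly independent on a ball, so a small compactly supported change of the Gaussian density produces any small change of its moments up to order 6. Replace $\Phi_n(c)$ by $\Phi_n(c/\varepsilon)$ for a small rational $\varepsilon>0$, and use the vectors $\varepsilon(1,1,T_p)$. The case $n\notin\mathcal E$ is unaffected, because mixing acts linearly on $V$ and the proof applies to arbitrary nonzero source vectors in $V$. $\square$

### 5.2. Proof of Corollary 3

Choose $\mathcal E$ recursively enumerable but not decidable. The degrees of the $\Phi_n$ are bounded, and the complement of $\mathcal E$ is not recursively enumerable. This gives the first two claims.

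Any finite list of moments of a distribution is also attained by one with a bounded number of atoms [18]. So the admissible cumulant vectors form a semialgebraic set. For fixed $P$, the contrast property on static filters is thus a first-order statement over the real field, and is decidable [19]. A computable bound on $P$ would make $\mathcal E$ decidable.

The same holds for paraunitary filters. By section 5.1 and the proof of Lemma 11, a failure of $\Phi_n$ requires a room with $\nu=n$. That room has at most $P$ cells, so the machine halts on $1^n$ within $P$ steps.

Finally, a semialgebraic set meets the curve $n\mapsto\Phi_n$, for real $n$, in finitely many intervals. This would make $\mathcal E$ finite or cofinite. $\square$

The decidability for fixed $P$ also gives a converse to Theorem 2. For any polynomial family with algebraic coefficients, the integers $n$ at which the contrast property fails on static filters form a recursively enumerable set. *The possible failure sets are therefore exactly the recursively enumerable ones.*

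### 5.3. Examples

**A decidable sufficient condition.** Suppose that $\Delta_\Phi>0$ on all pairs with $0<b<1$ and $(c_1,c_2)\ne(0,0)$. Then $\Upsilon_\Phi$ is a contrast, by (1) and Lemma 4. This is the subadditivity argument of [11] [17], and for a polynomial it can be tested by [19]. Corollary 3 shows that no refinement of this test recognizes all contrasts.

**The Edgeworth criterion.** The real criterion left unsettled in [6, section 4.4] has
$$\Phi=4\kappa_3^2+\kappa_4^2+7\kappa_3^4-6\kappa_3^2\kappa_4.$$
It is not a contrast. Take two sources with $\kappa_3=\sqrt2$ and $\kappa_4=6$, which exist since $\kappa_4\ge\kappa_3^2-2$. Then $\Upsilon_\Phi(\mathbf s)=0$. A rotation by $\pi/4$ gives outputs with $(\kappa_3^2,\kappa_4)=(1,3)$ and $(0,3)$, so that $\Upsilon_\Phi(\mathbf x)=11$.

**A single source.** With higher orders, the filter length can replace the number of sources. The idea of extracting integers from power sums is related to [10] [1].

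**Theorem 13.** *Let the source be i.i.d. and uniform on $\{-1,1\}$, and consider real FIR filters of unit energy. For every recursively enumerable $\mathcal E$, some rational polynomial in $n$ and in the output cumulants of order at most 46 is a contrast for this source exactly when $n\notin\mathcal E$.*

*Proof.* By the nine unknowns theorem of Matiyasevich [14], there is an integer polynomial $Q$ such that $n\in\mathcal E$ exactly when $Q(n,\nu_3,\dots,\nu_{11})=0$ has a solution in nonnegative integers.

Let $b_j$ be the squared nonzero taps, and put $p_m=\sum_jb_j^m$. The even cumulants of the source are nonzero rationals, so $p_m$ is a rational multiple of $\kappa_{2m}(x)$. Let $Q_l$ be the polynomial of degree 11 that equals $1$ at $l$ and vanishes on the rest of $\{0,\dots,11\}$. Put $\nu_l=\sum_jQ_l(2b_j/p_2)$ for $1\le l\le11$, and
$$\Upsilon_n=-(1-p_2)\Big[\sum_jb_j\prod_{l=1}^{11}(2b_j-lp_2)^2+p_2^M\,Q(n,\nu_3,\dots,\nu_{11})^2\Big].$$
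For large $M$, this is a polynomial in $n,p_2,\dots,p_{23}$. It is nonpositive, and it vanishes on trivial filters.

If it vanishes on another filter, every $2b_j/p_2$ lies in $\{1,\dots,11\}$. Then $\nu_l$ counts the taps with value $l$, and $Q=0$, so $n\in\mathcal E$.

Conversely, given a solution, put $\nu_2=2$ and $\nu_1=\sum_{l\ge3}l(l-2)\nu_l$. Take $\nu_l$ taps of squared value $l\eta$, where $\eta$ normalizes the energy. Then $p_2=2\eta$, and this nontrivial filter has $\Upsilon_n=0$. $\square$

## 6. CONCLUDING REMARKS

For complex signals, polynomials in third and fourth order marginal cumulants already form a class whose contrasts cannot be effectively described. Checking a criterion on mixtures of a few sources gives no general guarantee, since its first failure can lie beyond any computable bound.

The polynomials of Theorem 2 are not meant for use as equalizers, and we have not estimated their degree. The theorem concerns the exact contrast property, and says nothing about tests that allow a margin of error. Decidability remains open for functions of the kurtosis alone, and for functions of the skewness and kurtosis of real signals.

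## REFERENCES

1. J. ACEVEDO, G. BLEKHERMAN, S. DEBUS, C. RIENER, "The wonderful geometry of the Vandermonde map", arXiv:2303.09512, 2023.
2. R. BERGER, "The undecidability of the domino problem", *Mem. Amer. Math. Soc.*, no. 66, 1966.
3. J. F. CARDOSO, "High-order contrasts for independent component analysis", *Neural Computation*, vol. 11, pp. 157–192, 1999.
4. P. COMON, "Independent Component Analysis, a new concept?", *Signal Processing*, vol. 36, pp. 287–314, 1994.
5. P. COMON, "Contrasts for multichannel blind deconvolution", *IEEE Signal Processing Letters*, vol. 3, pp. 209–211, 1996.
6. P. COMON, "Contrasts, Independent Component Analysis, and Blind Deconvolution", *Int. J. Adaptive Control and Signal Processing*, vol. 18, pp. 225–243, 2004.
7. D. DONOHO, "On minimum entropy deconvolution", in *Applied Time Series Analysis II*, pp. 565–608, Academic Press, 1981.
8. A. V. GERAMITA, J. SEBERRY, *Orthogonal Designs*, Dekker, 1979.
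9. Y. GUREVICH, I. KORYAKOV, "Remarks on Berger's paper on the domino problem", *Siberian Math. J.*, vol. 13, pp. 319–321, 1972.
10. H. HATAMI, S. NORINE, "Undecidability of linear inequalities in graph homomorphism densities", *J. Amer. Math. Soc.*, vol. 24, pp. 547–565, 2011.
11. P. J. HUBER, "Projection pursuit", *Annals of Statistics*, vol. 13, pp. 435–475, 1985.
12. E. JEANDEL, "The periodic domino problem revisited", *Theoretical Computer Science*, vol. 411, 2010.
13. A. JHA, M. BESSERVE, S. BUCHHOLZ, "Linear Independent Component Analysis via Optimal Transport", arXiv:2607.14081, 2026.
14. J. P. JONES, "Universal Diophantine equation", *J. Symbolic Logic*, vol. 47, pp. 549–571, 1982.
15. C. T. LI, "The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint", *IEEE Trans. Inf. Theory*, vol. 68, 2022.
16. E. MOREAU, J. C. PESQUET, "Generalized contrasts for multichannel blind deconvolution of linear systems", *IEEE Signal Processing Letters*, vol. 4, pp. 182–183, 1997.
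17. D. T. PHAM, "Contrast functions for blind separation and deconvolution of sources", in *Proc. ICA'01*, San Diego, 2001.
18. H. RICHTER, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten", *Blätter der DGVM*, vol. 3, pp. 147–162, 1957.
19. A. TARSKI, *A Decision Method for Elementary Algebra and Geometry*, Univ. of California Press, 1951.

## APPENDIX

**Proof of Theorem 8.** We first build a function with nonnegative slack that has too many ties. We then remove the ties outside $Z$, and finally pass to a polynomial. The starting point is the quotient $|\alpha|^2/\beta$, which is preserved when Poisson variables with a common jump size are added and standardized. Below, $\varepsilon$ and $C$ denote positive constants.

### Preliminaries

Let $\mathcal O\subset V$ be defined by $\beta>0$ and $\alpha\ne0$, with $\alpha>0$ in the real case. For $c\in\mathcal O$, choose $u$ with $\tau(u)=\alpha^*/\beta$. Put $w=|\alpha|^2/\beta$ and $\lambda=|u|^2$. Then
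$$u\circ c=(\lambda w,\lambda w,\theta)$$
for some $\theta$, and $(u,\theta)$ is unique up to a common factor in $\mu_q$. Put $\xi=(\lambda,\theta)$. The marked vectors are those with $w=1$, $\xi\in\mathcal L$ and $\lambda\le k$.

A pair with coefficients $a_1,a_2>0$ is *aligned* if $c_1,c_2\in\mathcal O$ and
$$\tau(a_1)\alpha_1=\tau(a_2)\alpha_2,\qquad\tau(a_1)^2\beta_1=\tau(a_2)^2\beta_2.\tag{7}$$
Its output then has $w=w_1=w_2$. We may take $u_j=a_ju$, so that $b_j=\lambda_j/\lambda$ and $\xi=\xi_1+\xi_2$. The tight pairs are the aligned pairs of marked vectors with $\lambda\le k$.

### Stage 1: a function that forces alignment

Define $t_0>0$ by $\tau(t_0)=2\tau\big(\sqrt{k+1/2}\big)$. With $d^\times t$ a Haar measure on the multiplicative group of $\mathbb K$, put
$$L_c(t)=2\,\mathrm{Re}\big(\tau(t)\alpha\big)-|\tau(t)|^2\beta,\qquad F_0(c)=\int_{|t|\le t_0}L_c(t)_+^4\,d^\times t.$$
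The function $F_0$ is invariant, $C^3$, positively homogeneous of degree 4, and positive on $\mathcal O$. On $\mathcal O$ we have $L_c(t)=w(2\,\mathrm{Re}\,z-|z|^2)$ with $z=\tau(t/u)$. So the measure can be normalized to give $F_0=w^4$ wherever $\lambda\le k+1/2$.

For a pair with $0<b<1$, the output satisfies $L_c(t)=\sum_jb_jL_{c_j}(a_jt)$. Hence
$$\Delta_{F_0}=\int_{|t|\le t_0}\Big[\sum_jb_jL_{c_j}(a_jt)_+^4-L_c(t)_+^4\Big]d^\times t+\sum_jb_j\int_{t_0<|t|\le t_0/a_j}L_{c_j}(a_jt)_+^4\,d^\times t.\tag{8}$$
Both terms are nonnegative, the first by convexity.

Suppose that $\Delta_{F_0}=0$. If $F_0(c)=0$, then $F_0(c_1)=F_0(c_2)=0$. Otherwise $L_c>0$ on an open subset of $\{|t|<t_0\}$. The two functions $L_{c_j}(a_jt)$ must agree there, which gives (7). The second term of (8) then forces $L_c\le0$ on $|t|=t_0$. It follows that $c\in\mathcal O$ and $\lambda\le k+1/2$, and the pair is aligned. In both cases,
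$$F_0(c_1)=F_0(c_2)=F_0(c).\tag{9}$$

### Stage 2: removing the other ties

Let $f$ be smooth, concave and nondecreasing, with $f(r)=r$ near $0$, and constant for $r\ge1/3$. Put $d(\xi)=f(\mathrm{dist}(\xi,\mathcal L))$. The set $\mathcal L$ is closed under addition, and its points are at least 1 apart. So $d$ is subadditive and $d^2$ is smooth.

Take smooth nonnegative cutoffs $\chi_1,\chi_2$. The first is supported in $[1/2,2]$, with $\chi_1(1)=1$. The second equals 1 up to $k+1$ and vanishes beyond $k+2$. Define
$$F_1=(F_0-1)^2|c|^2+F_2,\qquad F_2=\chi_1(w)\chi_2(\lambda)\,\frac{d(\xi)^2}{\lambda^3},$$
with $F_2=0$ outside $\mathcal O$. The support of $F_2$ is a closed subset of $V$ contained in $\mathcal O$, so $F_2$ is smooth. The function $F_1$ is flat.

On an aligned pair with $\lambda\le k+1/2$, subadditivity and the Cauchy–Schwarz inequality give $d(\xi)^2\le(\lambda_1^2+\lambda_2^2)\sum_jd(\xi_j)^2/\lambda_j^2$. Therefore
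$$\Delta_{F_1}\ge(w^4-1)^2\Delta_{|\cdot|^2}+\frac{2b_1b_2\,\chi_1(w)}{\lambda}\sum_j\frac{d(\xi_j)^2}{\lambda_j^2}.\tag{10}$$
When the common value in (9) is zero, we have instead $\Delta_{F_1}=\Delta_{|\cdot|^2}$. By Lemma 5, $\Delta_{F_1}>0$ at every zero of $\Delta_{F_0}$ with $0<b<1$, except on $Z$ and where $c_1=c_2=0$.

### Stage 3: a uniform bound on a ball

Choose an integer $R\ge1+\max_{\mathcal M}|c|$, and let $B_r$ denote the ball of radius $r$. We claim that, for a large integer $K$, the function $F_*=KF_0+F_1$ satisfies
$$\Delta_{F_*}\ge\varepsilon\,\varpi\,e_D\qquad\text{on pairs in }B_{3R}.\tag{11}$$

*Near $c_1=c_2=0$.* The gradient of $F_1-|c|^2$ is $O(|c|^5)$. So (11) follows from Lemma 5 and $\Delta_{F_0}\ge0$.

*Near $Z$.* Let $y$ be the norm of the discrepancy in (7). Both functions $L_{c_j}(a_jt)$ are close to 1 for $t$ near $u$, where the fourth power is strongly convex. So (8) gives $\Delta_{F_0}\ge\varepsilon y^2$.

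Changing $(\alpha_2,\beta_2)$ by $O(y)$ yields an aligned pair $\sigma'$. Let $y'$ be its distance to $Z$. Aligned pairs are smoothly parametrized by $w,\xi_1,\xi_2$ and a phase, so (10) gives $\Delta_{F_1}(\sigma')\ge\varepsilon y'^2$. Since $F_1$ is flat, the gradient of $\Delta_{F_1}$ vanishes on $Z$. Thus
$$\Delta_{F_*}(\sigma)\ge K\varepsilon y^2+\varepsilon y'^2-Cy(y+y').$$
For large $K$, this proves (11) on a neighborhood of $Z$ that does not depend on $K$.

*Elsewhere.* For any $C^1$ function $F$, the quotient $\Delta_F/(b(1-b))$ extends continuously to $b=0$ and $b=1$. Its value at $b=0$ is
$$F(c_2)-F(c_1)+\frac{d}{dr}F(\sqrt r\circ c_1)\Big|_{r=1}.$$
We have $F_0(\sqrt r\circ c)\le r^4F_0(c)$ for $r\le1$. So for $F_0$ this value is at least $F_0(c_2)+3F_0(c_1)$. If it vanishes, then $F_1$ has the same values and gradients as $|c|^2$ at $c_1$ and $c_2$. The quotient for $F_1$ is then at least $(|c_1|^2+|c_2|^2)/2$. The case $b=1$ is symmetric.

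On the compact set of remaining pairs, the quotient for $F_0$ is thus continuous and nonnegative, and the quotient for $F_1$ is positive on its zeros. For large $K$, the quotient for $F_*$ has a positive minimum there. This proves (11).

### Stage 4: passing to a polynomial

The function $F_*$ has a zero jet at the origin. At the points $[m,\theta]$ it has the jet of $Kw^4$, which is algebraic. By Lemma 7, there is an invariant polynomial $\Theta_1$ with algebraic coefficients such that $\Theta_1-F_*$ is flat and $\Theta_1$ satisfies (11), with a smaller $\varepsilon$.

Let $H_N=(|c|/2R)^{2N}$. Let $Q_N$ be the element with the same jet in the space $\mathcal Q$ of the proof of Lemma 7. Then $Q_N\to0$ as $N\to\infty$, and its degree is bounded. Put
$$\Theta=\Theta_1+H_N-Q_N.$$
Let $r=\max(|c_1|,|c_2|)$. For large $N$, we have $\Delta_\Theta\ge\varepsilon'\varpi\,e_D$ on all pairs, for some $\varepsilon'>0$. There are three cases.

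- If $r\le R$, use Lemma 7, since $H_N-Q_N$ is flat and tends to zero in $C^2(B_R)$.
- If $R<r\le3R$, then $\varpi=1$. By Lemma 5, $\Delta_{H_N}\ge0$ and $|\Delta_{Q_N}|=o(1)\,e_D$.
- If $r>3R$, Lemma 5 gives $\Delta_{H_N}\ge\frac12b(1-b)(r/2R)^{2N}$. For large $N$ this exceeds $e_D+|\Delta_{\Theta_1-Q_N}|$, which is at most $Cb(1-b)r^{D'}$ with $C$ and $D'$ independent of $N$.

Finally, $\Theta=K$ on $\mathcal M$. Multiplying $\Theta$ by a large integer gives (3). $\square$
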